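# Beyond Dual Certificates: Recovery with the Modified Nuclear Norm via One Sampling Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Luo, Cao, Xu and Meng state exact recovery theorems for Robust PCA and matrix completion with the modified nuclear norm (MNN) $\|AX\|_*$. We show that both theorems are false as printed, and we prove corrected versions by a short primal argument. It has two features: (1) a single application of the contraction principle replaces the dual certificate and the golfing scheme; (2) it allows singular transformations. For difference and Laplacian kernels, it gives the claimed Robust PCA bounds in full. For the ordinary nuclear norm, it gives the theorem of Candès, Li, Ma and Wright with one logarithm fewer and with adversarial signs.

**Index Terms:** Robust PCA, matrix completion, modified nuclear norm, contraction principle.

## I. Introduction

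Nuclear norm minimization recovers an incoherent low-rank matrix from missing or corrupted entries [2], [3]. To exploit the local smoothness of images as well, Peng et al. [1] minimize $\|AX\|_*$, where $A$ is a linear filter. Their main theorem asserts that the Robust PCA (RPCA) guarantee of [3] persists whenever $AX_0$ is incoherent and $A$ is normalized. A companion theorem treats matrix completion (MC).

Such guarantees are usually proved by constructing a dual certificate. The RPCA proof in [3], which [1] follows, combines an elimination theorem, operator concentration on the tangent space, the golfing scheme of Gross [4], and a second certificate obtained by least squares. The streamlined arguments of Recht [5] and Li [6] also use golfing. For MC with $A=I$, Hariri [7] and Yan et al. [8] recently reached the optimal sample size, with certificates analyzed by trace moments and U-statistics. They do not need the joint incoherence condition assumed in [1] and here.

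We instead bound the share of the entrywise $\ell_1$ norm that a random set can carry. The closest work is by Gong, Lai and Ma [9], who study a nonconvex model. They bound this quantity on the tangent space by generic chaining, for corruption rates $O(1/\log n)$ and ranks $O(\sqrt{n/\mu}/\log n)$. We bound it on all matrices, by symmetrization and contraction. That technique is classical for sampling subspaces of $\ell_1$ [10], [11] and is also used in noisy matrix estimation [12]. The new ingredient is the norm to which it is applied. The contributions are as follows.

**Correction:** The theorems of [1] cannot be proved as printed. We give counterexamples and replace the normalization hypothesis by a sufficient condition on $A$.

**Theory:** One sampling inequality yields both corrected theorems. For well-conditioned $A$, including $A=I$, the whole RPCA proof is Appendix B, parts A–C.

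**Operator:** The new condition holds for every fixed nonzero convolution kernel on a large enough image. Differences and Laplacians attain the rank and corruption bounds claimed in [1]. For the separable Sobel kernel, that rank bound is false.

## II. Recovery with the Modified Nuclear Norm

Throughout, $X_0\in\mathbb R^{n_1\times n_2}$, $A\in\mathbb R^{n_1\times n_1}$, $n=n_1\ge\max(n_2,3)$ and $L=\log n$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|\cdot\|$ is the spectral norm, and $\circ$ is the entrywise product. The map $\mathcal P_\Omega$ keeps the entries in $\Omega$. Let $AX_0=U\Sigma V^T$ be a compact singular value decomposition of rank $r\le\operatorname{rank}(X_0)$, and put
$$\mathcal P_{T^\perp}Y=(I-UU^T)Y(I-VV^T),\qquad \mathcal P_TY=Y-\mathcal P_{T^\perp}Y .$$

### A. Motivations

A perturbation $H$ of $X_0$ pays an $\ell_1$ cost, and a nuclear norm cost off the tangent space. We merge the two costs into one norm,
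$$N(H)=\|H\|_1+\beta\|\mathcal P_{T^\perp}(AH)\|_*,\qquad\beta>0. \tag{1}$$
With $\beta=\sqrt n$, RPCA succeeds once the corrupted set satisfies $\|\mathcal P_\Omega H\|_1\le N(H)/4$ for all $H$. The contraction principle removes the absolute values from this condition. It then remains to bound the dual norm of one Gaussian matrix, a task that no longer involves $\Omega$.

### B. Theoretical Guarantees

#### 1) Models

Given $M=X_0+S_0$, the MNN-RPCA model is
$$\min_{X,S}\ \|AX\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad X+S=M,\qquad\lambda=1/\sqrt n. \tag{2}$$
Given the entries in a set $\Omega$, the MNN-MC model is
$$\min_X\ \|AX\|_*\quad\text{s.t.}\quad\mathcal P_\Omega X=\mathcal P_\Omega X_0. \tag{3}$$
We write $\Omega\sim\mathrm{Ber}(p)$ if each entry belongs to $\Omega$ independently with probability $p$.

#### 2) Assumptions

**Assumption 1 (Incoherence).** For all $i,j$,
$$\|U^Te_i\|_2^2\le\frac{\mu r}{n_1},\qquad\|V^Te_j\|_2^2\le\frac{\mu r}{n_2},\qquad\|UV^T\|_\infty\le\sqrt{\frac{\mu r}{n_1n_2}}.$$

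We set $\nu=\mu r/n_2$, so that $\nu\ge1/n$. If $AX_0=0$, read $U=V=0$ and $\mu=r=1$. The first two bounds are printed without squares in [1], and that form implies ours.

**Assumption 2 (Random Support).** The support $\Omega$ of $S_0$ is uniform among sets of size $m$. The nonzero values are arbitrary and may depend on $\Omega$.

In [1] the signs are also random, and the transformation has Frobenius norm one. Theorem 1 there claims that (2) is exact with probability $1-cn^{-10}$ if
$$\operatorname{rank}(X_0)\le\rho_rn_2\mu^{-1}L^{-2},\qquad m\le\rho_sn_1n_2. \tag{4}$$
Theorem 2 there claims that (3) is exact with high probability from $c_0\mu rn^{5/4}L$ samples.

**Proposition 1 (Counterexamples).** *Whatever the constants $\rho_r,\rho_s,c_0$, recovery fails with probability tending to one on incoherent instances that meet these bounds, in each of the following cases.*

- *(a) Model (2), for every $A$ with $\|A\|_F=1$.*
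- *(b) Both models, for every positive multiple of the invertible circulant $I+\mathbf 1\mathbf 1^T$.*
- *(c) Model (3), for every positive multiple of the cyclic first difference.*
- *(d) Model (2), for every positive multiple of the Sobel kernel $(1,2,1)^T(-1,0,1)$.*

By (b), no other normalization rescues the claims. One faulty step in [1] is the inequality $\|\mathcal P_{\Omega^c}(AH)\|_F\le\|A\|_F\|\mathcal P_{\Omega^c}H\|_F$ in the proof of its Lemma 3. If $H$ is supported on $\Omega$, the right side vanishes but the left side need not.

We therefore need a structural hypothesis. Let $\|B\|_S$ be the largest absolute row or column sum of $B$, and fix $\kappa\ge1$ and $\gamma\ge0$.

**Assumption 3 (Smoothing at Scale $t\ge1$).** We have $\|A\|_S\le\kappa$, and there are matrices $J_t,K_t$ with
$$I=A^TJ_t+K_t,\qquad\|J_t\|_S\le\kappa t^\gamma,\qquad0\preceq K_t\preceq I,\qquad\max_i(K_t)_{ii}\le1/t .$$

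In words, $A$ can be inverted up to an average over about $t$ pixels. This is a matrix analogue of a pseudo-Poincaré inequality [13].

#### 3) Main Results

The positive constants $c,c_0,\rho_s$ below depend only on $\kappa$ and $\gamma$.

**Theorem 1 (MNN-RPCA).** *Suppose Assumptions 1 and 2 hold, and Assumption 3 holds for all $t\in[1,L]$. Then $(X_0,S_0)$ is the unique solution of (2) with probability at least $1-cn^{-10}$, provided that*
$$r\le n_2\mu^{-1}L^{-1-\gamma},\qquad m\le\rho_sn_1n_2 .$$

**Theorem 2 (MNN-MC).** *Suppose Assumption 1 holds with $\nu\le1$, Assumption 3 holds at $t=\nu^{-1/(1+2\gamma)}$, and $\Omega\sim\mathrm{Ber}(p)$. Then $X_0$ is the unique solution of (3) with probability at least $1-n^{-10}$, provided that*
$$p\ge c_0\,\nu^{1/(1+2\gamma)}L .$$

The proofs are in Appendices B and C.

### C. Admissible Transformation Operators

A kernel acts by periodic convolution on $h\times w$ images, where $n=hw$. Its scaling is fixed, for instance so that the *kernel* has Frobenius norm one. Put $d=\min(h,w)$.

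**Proposition 2.** *Assumption 3 holds in the following cases. In (b) and (c), the constants depend only on the kernel.*

- *(a) If $\|A\|_S,\|A^{-1}\|_S\le\kappa$: with $\gamma=0$, for all $t$.*
- *(b) For first and central differences, and the four- and eight-neighbor Laplacians: with $\gamma=1$, for $t\le c'd$.*
- *(c) For every nonzero kernel: with some finite $\gamma$, for $t\le c'd^{c'}$.*

**Remark 1.** In case (a), both theorems improve on the bounds claimed in [1]. RPCA tolerates rank $n_2/(\mu L)$, and MC needs $O(\mu rnL)$ samples. In case (b), Theorem 1 gives (4) with $\rho_r=1$ once $d\ge L/c'$. By Proposition 1(c) and (d), the claimed MC rate must be weakened in case (b), and the claimed rank bound in case (c). We do not claim that our exponents in those two cases are optimal.

## III. Conclusion

The MNN recovery theorems need a hypothesis on the transformation beyond normalization. Under Assumption 3, both follow from a sampling inequality for the norm (1), without a dual certificate.

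## Appendix A. Verification of the Counterexamples

Let $n_1=n_2=n\to\infty$, and assume without loss that $\rho_s<1$. For (2), let $S_0$ have $m=\lfloor\rho_sn^2\rfloor$ nonzero entries, which are independent random signs.

**(a)** Since $m>n$,
$$\|AS_0\|_*\le\|A\|_F\|S_0\|_F=\sqrt m<m/\sqrt n=\lambda\|S_0\|_1 .$$
By the triangle inequality, $(M,0)$ has a smaller objective than $(X_0,S_0)$, whatever $X_0$ is.

**(b)** Take $X_0=e_1\mathbf 1^T$. Since $Ae_1$ is proportional to $(2,1,\dots,1)^T$, Assumption 1 holds with $\mu=4$. The unsquared version holds with $\mu=2\sqrt n$, which also meets the claimed bounds.

Because $\|Ae_1v^T\|_*=\|Ae_1\|_2\|v\|_2$, setting entry $(1,j)$ of $X_0$ to zero lowers the nuclear norm term. In (2), it also lowers $\|S\|_1$ if $(S_0)_{1j}=-1$. In (3) with $p=1/2$, it is feasible if $(1,j)\notin\Omega$. In each case such a $j$ exists with probability tending to one.

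**(c)** Scaling does not affect (3), so let $A=\mathrm{circ}(-1,1,0,\dots,0)$. Take $n$ even and $(X_0)_{ij}=(-1)^i$. Then $\mu=r=1$ and $\|AX_0\|_*=2n$.

Let $X$ interpolate the observations linearly and cyclically in each column. Columns with fewer than two observations are filled by a constant. A gap of length $\ell$ between consecutive observations contributes at most $4/\ell$ to $\|AX\|_F^2$. A given gap occurs with probability at most $p^2$. Hence
$$\mathbb E\|AX\|_*^2\le n\,\mathbb E\|AX\|_F^2\le4n^3p^2(1+L).$$
For $p=O(n^{-3/4}L)$ this is $o(n^2)$, so $X$ beats $X_0$ with probability tending to one.

**(d)** Take $h=w=\sqrt n$ and $\ell=\lfloor L/(2\log(3/\rho_s))\rfloor$. Define an image $x$ supported on one line, in the direction of the factor $(1,2,1)$, by
$$x_i=(-1)^i\ell^2\sin^2(\pi i/\ell)\quad(1\le i\le\ell),\qquad x_i=1\quad(\ell<i\le\ell+\ell^3/4),$$
and zero elsewhere. The numbers $x_{i-1}+2x_i+x_{i+1}$ are bounded in modulus by $2\pi^2+4$, and they equal $4$ inside the second range. Thus $X_0=x\mathbf 1^T$ has $\mu=O(n/\ell^3)$, and (4) holds for large $n$.

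Reveal the entries of $S_0$ at the pixels $1\le i\le\ell$ one at a time. Given the past, each equals $-(-1)^i$ with probability at least $(m-\ell n)/(2n^2)\ge\rho_s/3$. Since $(\rho_s/3)^\ell\ge n^{-1/2}$, some column $j$ has all $\ell$ of these values with probability at least $1-e^{-\sqrt n}$.

Now move $\epsilon xe_j^T$ from $X_0$ to $S_0$, with $\epsilon>0$ small. This lowers the nuclear norm term, and it changes $\|S\|_1$ by at most $\epsilon(-\ell^3/2+\ell^3/4)<0$. ∎

## Appendix B. The Proof of the RPCA Theorem

### A. Mathematical Prerequisites

The symbol $\lesssim$ hides constants depending only on $\kappa,\gamma$. Put $q=10L$ and $\mathbb E_q\xi=(\mathbb E|\xi|^q)^{1/q}$. By Markov's inequality, $|\xi|\le e\,\mathbb E_q\xi$ with probability at least $1-n^{-10}$. For at most $n^2$ variables, $\mathbb E_q\max_i|\xi_i|\le2\max_i\mathbb E_q\xi_i$.

Let $G,G',G''$ be independent standard Gaussian $n_1\times n_2$ matrices. We use two textbook facts.

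- **Contraction** [14, Thm. 4.12]. For a bounded set $\mathcal H$ of vectors and independent random signs $\varepsilon_i$,
$$\mathbb E_q\sup_{x\in\mathcal H}\Big|\sum_i\varepsilon_i|x_i|\Big|\le2\,\mathbb E_q\sup_{x\in\mathcal H}\Big|\sum_i\varepsilon_ix_i\Big| .$$
- **Gaussian concentration** [14, Ch. 1]. If $f$ is $1$-Lipschitz, then $\mathbb P(|f(G)-\mathbb Ef(G)|>u)\le2e^{-u^2/2}$. Hence $\mathbb E_qf(G)\lesssim|\mathbb Ef(G)|+\sqrt L$. With the standard bound $\mathbb E\|G\|\le2\sqrt n$, this gives $\mathbb E_q\|G\|\lesssim\sqrt n$.

Left multiplication by $B$ or $B^T$ increases $\|\cdot\|_\infty$, $\|\cdot\|_F$ and $\|\cdot\|$ by a factor of at most $\|B\|_S$. A positive semidefinite contraction with diagonal at most $\delta$ has entries of modulus at most $\delta$ and columns of length at most $\sqrt\delta$. Applying this to $\mathcal P_T$ and $K_t$ gives
$$\|\mathcal P_T(e_ie_j^T)\|_F^2,\ \|\mathcal P_T(e_ie_j^T)\|_\infty\le2\nu,\qquad\|K_te_i\|_2^2,\ \|K_te_i\|_\infty\le1/t. \tag{5}$$

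Every $UV^T+\mathcal P_{T^\perp}W$ with $\|W\|\le1$ is a subgradient of the nuclear norm at $AX_0$. Since $\|A^TUV^T\|_\infty\le\kappa\sqrt{\nu/n}$, optimizing over $W$ gives
$$\|A(X_0+H)\|_*-\|AX_0\|_*\ge\|\mathcal P_{T^\perp}(AH)\|_*-\kappa\sqrt{\nu/n}\,\|H\|_1. \tag{6}$$

Finally, let $N^*(Z)=\sup_{N(H)\le1}\langle Z,H\rangle$ be the norm dual to (1). From $N(H)\ge\|H\|_1$ and
$$\langle A^TY,H\rangle=\langle A^T\mathcal P_TY,H\rangle+\langle Y,\mathcal P_{T^\perp}(AH)\rangle,$$
we obtain
$$N^*(Z)\le\|Z\|_\infty,\qquad N^*(A^TY)\le\kappa\|\mathcal P_TY\|_\infty+\|Y\|/\beta. \tag{7}$$

### B. The Sampling Inequality

**Lemma 1.** *Let $\Omega\sim\mathrm{Ber}(p)$, and let $E$ have independent random signs on $\Omega$ and zeros elsewhere. Then*
$$\Delta:=\sup_{N(H)\le1}\big|\,\|\mathcal P_\Omega H\|_1-p\|H\|_1\big|\quad\text{satisfies}\quad\mathbb E_q\Delta\le4\,\mathbb E_qN^*(E).$$

*Proof.* Write $E_{ij}=\varepsilon_{ij}\delta_{ij}$, where $\delta$ is the indicator of $\Omega$. Then $\Delta=\sup|\sum(\delta_{ij}-p)|H_{ij}||$. By Jensen's inequality, replacing $p$ by an independent copy $\delta'_{ij}$ can only increase $\mathbb E_q\Delta$. The differences $\delta_{ij}-\delta'_{ij}$ are symmetric, so we may multiply them by $\varepsilon_{ij}$. The triangle inequality, followed by contraction for fixed $\delta$, gives
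$$\mathbb E_q\Delta\le2\,\mathbb E_q\sup_{N(H)\le1}\Big|\sum\varepsilon_{ij}|\delta_{ij}H_{ij}|\Big|\le4\,\mathbb E_q\sup_{N(H)\le1}|\langle E,H\rangle|.\qquad∎$$

**Lemma 2.** *Under the hypotheses of Theorem 1, with $\beta=\sqrt n$, we have $\mathbb E_qN^*(G)\lesssim1$.*

*Proof for $\gamma=0$.* Take $t=L$. By (7),
$$N^*(G)\le\|K_tG\|_\infty+\kappa\|\mathcal P_T(J_tG)\|_\infty+\kappa\|G\|/\sqrt n .$$
By (5) and $\nu\le1/L$, the entries of $K_tG$ and $\mathcal P_T(J_tG)$ are centered Gaussians of variance $\lesssim1/L$. Each of the three terms therefore has $\mathbb E_q\lesssim1$. ∎

The case $\gamma>0$ is proved in part D.

### C. Proof of Theorem 1

By enlarging $c$, we may assume that $n$ exceeds any given constant. Take $\beta=\sqrt n$. For $s>0$, put $p=\mathbb P(|G_{11}|>s)$, and realize the matrix of Lemma 1 as
$$E_{ij}=\operatorname{sgn}(G_{ij})\,\mathbf 1\{|G_{ij}|>s\}.$$
Then $\mathbb E[G\mid E]=\theta E$ for a number $\theta\ge s$. Jensen's inequality and the two lemmas give
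$$\mathbb E_q\Delta\le4\,\mathbb E_qN^*(G)/s\lesssim1/s .$$
Fix $s$ so large that $e\,\mathbb E_q\Delta\le1/8$ and $p\le1/8$. With probability at least $1-n^{-10}$, a set $\Omega\sim\mathrm{Ber}(p)$ then satisfies
$$\|\mathcal P_\Omega H\|_1\le N(H)/4\quad\text{for all }H. \tag{8}$$

Put $\rho_s=p/2$. The Bernoulli set has at least $m$ elements with probability at least $1/2$, and (8) passes to subsets. So a uniform set of size $m$ violates (8) with probability at most $2n^{-10}$.

Assume (8), and consider a competitor $(X_0+H,S_0-H)$ with $H\ne0$. Since $S_0$ is supported on $\Omega$,
$$\|S_0-H\|_1-\|S_0\|_1\ge\|H\|_1-2\|\mathcal P_\Omega H\|_1 .$$
Together with (6), this shows that the objective increases by at least
$$\lambda\big(N(H)-\kappa\sqrt\nu\,\|H\|_1-2\|\mathcal P_\Omega H\|_1\big)\ge\lambda\big(\tfrac12-\kappa\sqrt\nu\big)N(H).$$
This is positive, because $\nu\le1/L$ and $n$ is large. ∎

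### D. Proof of the Key Lemma for Singular Operators

We use two further general Gaussian inequalities.

- **Bandeira–van Handel** [15, Thm. 3.1]. Let $D$ be a fixed matrix with entries in $[0,1]$, and let $\sigma(D)$ be the largest Euclidean length of a row or column. Then $\mathbb E\|D\circ G\|\lesssim\sigma(D)+\sqrt L$. By concentration, the same bound holds for $\mathbb E_q$.
- **Maurey–Pisier** [16, Thm. 2.2]. If $F$ is a vector-valued Lipschitz $C^1$ map with $\mathbb EF(G)=0$, and $\Phi$ is convex, then $\mathbb E\Phi(F(G))\le\mathbb E\Phi\big(\frac\pi2F'(G)G'\big)$.

**Lemma 3.** *Let $D$ be a random matrix with entries in $[0,1]$, independent of $G'$. Suppose that $a\ge0$, $b\ge1/2$, and*
$$\mathbb E_q\|B\circ D\|_F\lesssim a\|B\|_F+b\sqrt L\,\|B\|_\infty\quad\text{for every fixed }B. \tag{9}$$
*Then, under Assumptions 1 and 3,*
$$\mathbb E_q\|K_t(D\circ G')\|_\infty\lesssim a\sqrt{L/t}+bL/t,$$
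$$\mathbb E_qN^*\big(A^TJ_t(D\circ G')\big)\lesssim t^\gamma\Big[a\Big(\sqrt{\nu L}+\frac{\sqrt n}\beta\Big)+b\Big(\nu L+\frac{\sqrt L}\beta\Big)\Big].$$

*Proof.* Given $D$, the variable $\langle B,D\circ G'\rangle$ is a centered Gaussian of variance $\|B\circ D\|_F^2$. Therefore
$$\mathbb E_q\langle B,D\circ G'\rangle\lesssim a\sqrt L\,\|B\|_F+bL\|B\|_\infty .$$
Take $B=K_te_ie_j^T$ and use (5) to get the first bound. Taking $B=J_t^T\mathcal P_T(e_ie_j^T)$ gives, in the same way,
$$\mathbb E_q\|\mathcal P_T(J_t(D\circ G'))\|_\infty\lesssim t^\gamma(a\sqrt{\nu L}+b\nu L).$$
Next apply (9) to the indicators of rows and columns, which gives $\mathbb E_q\sigma(D)\lesssim a\sqrt n+b\sqrt L$. By Bandeira–van Handel, $\mathbb E_q\|D\circ G'\|$ obeys the same bound. Now (7) finishes the proof. ∎

*Proof of Lemma 2 for $\gamma>0$.* We smooth $G$, remove a bounded part, and repeat at twice the scale. Iterated truncation of this kind goes back to de Leeuw, Kahane and Katznelson [17]; see also [18].

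Let $t_k=2^k$ for $0\le k\le k_*=\lfloor\log_2L\rfloor$, and abbreviate $J_{t_k},K_{t_k}$ to $J_k,K_k$. Set
$$\tau_k=t_k^{-1/4}+(t_k/L)^{\gamma/2}\le2 .$$
Let $\eta_k$ be the odd function with $\eta_k'(x)=\min\{1,(|x|/\tau_k-1)_+\}$, so that $|x-\eta_k(x)|\le2\tau_k$. Applying these functions entrywise, define
$$R_0=G,\qquad R_{k+1}=\eta_k(K_kR_k),\qquad D_k=\eta_k'(K_kR_k).$$
Since $R_k=A^TJ_kR_k+K_kR_k$, telescoping gives
$$G=A^TJ_0G+\sum_{k<k_*}(K_kR_k-R_{k+1})+K_{k_*}R_{k_*}+\sum_{k<k_*}A^TJ_{k+1}R_{k+1}. \tag{10}$$

Each $R_k$ is an odd $C^1$ function of $G$ and is $1$-Lipschitz for the Frobenius norm. By (5), each entry of $K_kR_k$ is thus centered and $t_k^{-1/2}$-Lipschitz. The first three terms of (10) have $\mathbb E_qN^*\lesssim1$:

- The first is bounded as in the case $\gamma=0$, because $t_0=1$.
- The second has entries of modulus at most $2\sum_k\tau_k\lesssim1$.
- The third has $\mathbb E_q\|\cdot\|_\infty\lesssim\sqrt{L/t_{k_*}}\lesssim1$, by concentration.

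For the last sum, concentration gives
$$\mathbb E(D_k)_{ij}^2\le\mathbb P\big(|(K_kR_k)_{ij}|>\tau_k\big)\le2e^{-\sqrt{t_k}/2}.$$
Also, $\|B\circ D_k\|_F$ is a $(\|B\|_\infty/\tau_k)$-Lipschitz function of $G$. So $D_k$ satisfies (9) with $a=e^{-\sqrt{t_k}/4}$ and $b=1/\tau_k\le(L/t_k)^{\gamma/2}$.

The derivative of $R_{k+1}$ in the direction $G'$ is $D_k\circ\mathcal QG'$, where $\mathcal Q$ is a linear contraction depending on $G$. Given $G$, the matrix $\mathcal QG'+(I-\mathcal Q\mathcal Q^*)^{1/2}G''$ is standard Gaussian. By Jensen's inequality, replacing $\mathcal QG'$ by $G'$ can therefore only increase the expectation of a convex function. Maurey–Pisier and Lemma 3 now give
$$\begin{aligned}\mathbb E_qN^*(A^TJ_{k+1}R_{k+1})&\le\tfrac\pi2\,\mathbb E_qN^*\big(A^TJ_{k+1}(D_k\circ G')\big)\\&\lesssim t_k^\gamma e^{-\sqrt{t_k}/4}+(t_kL)^{\gamma/2}\big(\nu L+\sqrt{L/n}\big).\end{aligned}$$
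The sum over $k$ is $\lesssim1+\nu L^{1+\gamma}+L^{\gamma+1/2}/\sqrt n\lesssim1$. ∎

## Appendix C. The Proof of the MC Theorem

Take $\beta=\sqrt{n/\nu}/(2\kappa)$, and let $D$ be the indicator matrix of $\Omega$. If $\|B\|_\infty=1$, the inequality $e^x\le1+2x$ on $[0,1]$ gives
$$\mathbb E\exp\|B\circ D\|_F^2\le\exp(2p\|B\|_F^2).$$
So $\|B\circ D\|_F^2$ exceeds $2p\|B\|_F^2+u$ with probability at most $e^{-u}$. Thus (9) holds with $a=\sqrt p$ and $b=1$.

Realize $E$ as $D\circ\operatorname{sgn}(G')$. Then $\mathbb E[D\circ G'\mid E]=\sqrt{2/\pi}\,E$. Apply Lemma 1, Jensen's inequality and Lemma 3, using $I=K_t+A^TJ_t$ and $\nu\ge1/n$:
$$\mathbb E_q\Delta\lesssim\sqrt{pL/t}+L/t+t^\gamma\big(\sqrt{p\nu L}+\nu L\big)\lesssim p/\sqrt{c_0}.$$
The last step uses $\nu=t^{-1-2\gamma}$ and $p\ge c_0L/t$, with $c_0\ge1$. For large $c_0$, we obtain $\Delta\le p/2$ with probability at least $1-n^{-10}$.

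On this event, let $H\ne0$ vanish on $\Omega$. Then $p\|H\|_1\le\frac p2N(H)$, that is, $\|H\|_1\le\beta\|\mathcal P_{T^\perp}(AH)\|_*$. By (6),
$$\|A(X_0+H)\|_*-\|AX_0\|_*\ge\frac{\|H\|_1}\beta-\frac{\|H\|_1}{2\beta}>0.\qquad∎$$

## Appendix D. Verification of the Operators

**(a)** Take $K_t=0$ and $J_t=(A^T)^{-1}$.

**(b)** For a difference, $A^T=\alpha(I-\Pi)\Pi'$, where $\Pi,\Pi'$ are translations and $\Pi$ has order at least $d/2$. Let $s=\lceil t\rceil\le d/2$, $B=s^{-1}\sum_{j=0}^{s-1}\Pi^j$ and $K_t=BB^T$. Then $0\preceq K_t\preceq I$, and $K_t$ has diagonal $1/s$.

The matrix $K_t$ is a convex combination of the $\Pi^j$ with $|j|<s$. Each $I-\Pi^j$ equals $I-\Pi$ times a signed sum of $|j|$ translations. Hence $I-K_t=A^TJ_t$ with $\|J_t\|_S\le s/|\alpha|$.

For a Laplacian, $A=\alpha(I-P)$, where $P$ is the symmetric random walk that stays put with probability $1/2$ and otherwise moves to a uniform neighbor. Thus $0\preceq P\preceq I$. Take $K_t=P^s$ and $J_t=\alpha^{-1}\sum_{j=0}^{s-1}P^j$, so that $\|J_t\|_S\le s/|\alpha|$. For $s<d$, the diagonal of $K_t$ is the return probability of the walk on $\mathbb Z^2$, which is $O(1/s)$. Choose $s=\lceil Ct\rceil$.

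**(c)** Rescale so that $\|A\|_S=1$. Put
$$P=I-A^TA,\qquad K_t=P^s,\qquad J_t=A\sum_{j=0}^{s-1}P^j .$$
Then $0\preceq K_t\preceq I$ and $A^TJ_t=I-K_t$. Every row and column of $J_t$ has length at most $s$ and has $O(s^2)$ nonzero entries. Hence $\|J_t\|_S=O(s^2)$.

Let $f(z_1,z_2)$ be the symbol of the kernel, shifted to be a polynomial. If $s$ is at most a small multiple of $d$, the diagonal of $K_t$ is the mean of $(1-|f|^2)^s$ over $|z_1|=|z_2|=1$. Fix an integer $\ell>\deg_{z_1}f$, and make the measure-preserving substitution $(z_1,z_2)=(z,\omega z^\ell)$.

The degree $k$ of $f(z,\omega z^\ell)$ in $z$, and the modulus of its leading coefficient, do not depend on $\omega$. If $k=0$, part (a) applies. Otherwise, $|f|\le\epsilon$ forces $z$ to lie within $O(\epsilon^{1/k})$ of one of the $k$ roots, an event of measure $O(\epsilon^{1/k})$. Taking $\epsilon=s^{-1/4}$ bounds the diagonal by $O(s^{-1/(4k)})+e^{-\sqrt s}$. So $s=\lceil Ct^{4k}\rceil$ and $\gamma=8k$ suffice. ∎
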